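# Sharp bounds for the prices of information in concave stochastic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider concave $N$-stage stochastic programs that satisfy Evstigneev's hypotheses and have decisions of dimensions $m_1,\dots,m_N$. The multipliers of the information constraints charge a feasible anticipating program at most $(M-1)\Delta$ in the mean. Here $\Delta$ is the optimal value minus the infimum of the objective over such programs, and
$$M=(m_1+1)(1+m_2+m_2m_3+\dots+m_2\cdots m_N).$$
The constant is best possible. If his recourse condition is weakened to relatively complete recourse, the best constant is $\prod(m_t+1)$. Under his condition, with all decisions in a fixed convex body of dimension at least two, the best constant is either $N^{\gamma+o(1)}$, with $\gamma\ge2$ determined by the body, or at least $2^{N+1}-1$.

## 1. Introduction

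**1.** This paper concerns the size of the Lagrange multipliers that remove the information constraints in concave multistage problems. Our aim is to find the best estimates that do not involve the constants in the Slater conditions, and to construct examples showing that they cannot be improved.

These multipliers go back to Rockafellar and Wets [10, 11]. Evstigneev [4] constructed them, together with the multipliers of the phase constraints, for objectives that need not be integral functionals. More general existence theorems for integral functionals are due to Pennanen and Perkkiö [8, 9]. These proofs start from an interior point, and the estimates they yield deteriorate as the feasible set becomes thin.

In [4] the multipliers define a payment for the use of information about the future. Following Dynkin, this is also read there as an insurance contract (see further [5]). We ask how large the payment can be.

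The answer depends on a special feature of [4]: the current constraint must be satisfiable after *every* past, feasible or not. For scalar decisions this condition gives the constant $2N$, whereas relatively complete recourse gives $2^N$. For vector decisions it makes the shape of the decision sets decisive. The constant grows like $N^2$ for a disc and like $2^N$ for a square. Every power above two also occurs, but no convex body gives a rate strictly between the powers of $N$ and $2^N$.

**2.** For $N=1$ our estimate amounts to the Minkowski–Radon theorem on the asymmetry of a convex set, and we adapt its proof by Helly's theorem (see [3]). Minkowski's symmetry was used in multistage optimization by Bertsimas, Goyal and Sun [2], who apply it to the uncertainty sets in order to compare classes of policies. Our examples are modifications of Kelly's horse race [7].

The estimates also compare a decision maker with a prophet. For optimal stopping of $N$ dependent non-negative rewards, the best factor in such a comparison is $N$ (Hill and Kertz [6]). The alternative between corners and regularity of power type in Theorem 2 resembles one in Benoist's work on Hilbert geometries [1], although we use none of his results. We know of no earlier determination of the constants below for $N>1$.

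## 2. The results

**1.** We use the model of [4]. Let $(\Omega,\mathcal F,P)$ be a probability space and $\mathcal F_1\subseteq\dots\subseteq\mathcal F_N\subseteq\mathcal F$ complete $\sigma$-algebras. Write $E_t=E(\cdot\mid\mathcal F_t)$ and $a^t=(a_1,\dots,a_t)$. Given sets $A_t(\omega)\subset\mathbb R^{m_t}$, $m_t\ge1$, put $A^t=A_1\times\dots\times A_t$.

A *program* is a sequence $x=(x_1,\dots,x_N)$ of $\mathcal F$-measurable functions with
$$x_t(\omega)\in A_t(\omega)\quad\text{a.e.}\tag{1}$$
The set of programs is denoted by $X$. The problem is the following.

**(I)** Maximize $f(x)$ over the programs for which, for all $t$,
$$g_t(\omega,x^t(\omega))\ge0\quad\text{a.e.},\tag{2}$$
$$x_t\text{ is }\mathcal F_t\text{-measurable}.\tag{3}$$

Let $Y$ be the set of programs satisfying (2), and $H$ the set of those satisfying (3). All our problems satisfy conditions (A)–(E).

**(A)** The sets $A_t(\omega)$ are convex, compact, uniformly bounded and $\mathcal F_t$-measurable.

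**(B)** The vector functions $g_t$ are bounded and $\mathcal F_t\times$Borel measurable. They are concave and continuous on $A^t(\omega)$.

**(C)** The real functional $f$ is concave on $X$ and continuous under convergence a.e.

**(D)** For some $x\in H$, all components of all $g_t(x^t)$ exceed a positive constant a.e.

**(E)** For some $x\in H$ and $\theta>0$, each $A_t(\omega)$ contains the ball of radius $\theta$ about $x_t(\omega)$.

We also need a recourse condition. It is convenient to consider a scale of them, indexed by an integer $k\ge0$.

**(F$_k$)** For each $t$ and almost every $\omega$: if $a^{t-1}\in A^{t-1}(\omega)$ and $g_s(\omega,a^s)\ge0$ for all $s\le t-k-1$, then $g_t(\omega,a^t)\ge0$ for some $a_t\in A_t(\omega)$.

Thus violations of the last $k$ constraints do not prevent us from satisfying the current one. Condition (F$_0$) is relatively complete recourse.

For $k\ge N-1$ no earlier constraint is presupposed, and we write simply **(F)**. This is the pointwise form of condition (F) of [4]. The two forms are equivalent by measurable selection, since the pasts that can be continued form a closed set, and countably many members of $H$ have values dense in $A^N(\omega)$.

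*Multipliers* are integrable functions $p_t,q_t$, with $p_t\ge0$ and $p_t$ $\mathcal F_t$-measurable, such that
$$f(x)+\sum_tEp_tg_t(x^t)+\sum_tEq_t(x_t-E_tx_t)\le f(\bar x)\qquad(x\in X),\tag{4}$$
where $\bar x$ solves (I). Theorem 1 of [4] says that under (A)–(F) a solution and multipliers exist.

**2.** The mean payment for the information used by a program $x$ is
$$\pi(x)=\sum_tEq_t(E_tx_t-x_t).$$
It vanishes on $H$, and (4) gives
$$f(x)-\pi(x)\le f(\bar x)\qquad(x\in Y).\tag{5}$$
Put $\Delta=f(\bar x)-\inf_Yf$. By (5), $\pi\ge-\Delta$ on $Y$. We seek an estimate from the other side:
$$\pi(x)\le(M-1)\Delta\qquad(x\in Y).\tag{6}$$
If $f\ge0$ on $Y$, then (5) and (6) imply the prophet inequality $\sup_Yf\le Mf(\bar x)$.

**Theorem 1.** *Fix $N$, $m_1,\dots,m_N$ and $k$. Define*
$$d_t=1\ \ (t\ge N),\qquad d_{t-1}=m_td_t+d_{t+k}\ \ (2\le t\le N),\qquad M=(m_1+1)d_1 .$$

*(a) Under (A)–(E) and (F$_k$), all multipliers satisfy (6).*

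*(b) There is a linear problem with finite $\Omega$ that satisfies these conditions and has*
$$\inf_Yf=0,\qquad f(\bar x)=1,\qquad\max_Yf=M.$$
*It has multipliers, and $\max_Y\pi=(M-1)\Delta$ for every choice of them.*

Three special cases follow. In the table $\Phi_n$ are the Fibonacci numbers, with $\Phi_1=\Phi_2=1$.

| Condition | Best constant $M$ | Case $m_t\equiv1$ |
|---|---|---|
| (F$_0$) | $(m_1+1)\cdots(m_N+1)$ | $2^N$ |
| (F$_1$) | given by the recursion | $2\Phi_{N+1}$ |
| (F) | $(m_1+1)(1+m_2+m_2m_3+\dots+m_2\cdots m_N)$ | $2N$ |

**3.** Now fix a convex body $A\subset\mathbb R^m$, that is, a compact convex set with interior points. Let $M_N(A)$ be the least $M$ such that (6) holds for all multipliers of all $N$-stage problems satisfying (A)–(F) with $A_t(\omega)\equiv A$. For $m=1$, Theorem 1 and its example give $M_N(A)=2N$. So let $m\ge2$.

Take affine functions $\ell$ and $y$ with $\min_A\ell=0$. Let $w(r)$ be the oscillation (maximum minus minimum) of $y$ on the section $\{a\in A:\ell(a)=r\}$, with $w(r)=0$ if the section is empty. Thus $w$ measures the chords parallel to a supporting line in a plane image of $A$. Put
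$$\sigma(\Lambda)=\sup\frac{w(\Lambda r)}{w(r)}\quad(\Lambda\ge1),\qquad \nu(A)=\inf_{\Lambda>1}\frac{\log\sigma(\Lambda)}{\log\Lambda},$$
where the supremum is over all $\ell$, $y$ and $r>0$ with $w(r)>0$. The number $\nu(A)$ is an affine invariant. We shall see that $1/2\le\nu(A)\le1$.

**Theorem 2.** *Let $A$ be a convex body of dimension $m\ge2$.*

*(a) Suppose $\nu(A)<1$, and put $\gamma=1/(1-\nu(A))$. For each $\delta>0$ there are positive constants $c=c(A)$ and $C=C(A,\delta)$ such that*
$$cN^{\gamma}\le M_N(A)\le CN^{\gamma+\delta}\qquad(N\ge1).$$
*If $\sigma(\Lambda)=O(\Lambda^{\nu(A)})$, one may take $\delta=0$.*

*(b) If $\nu(A)=1$, then $M_N(A)\ge2^{N+1}-1$.*

*The lower bounds come from problems with finite $\Omega$ and affine $f$ and $g_t$. They hold for every choice of multipliers in those problems.*

By (CG4) below, $M_N(A)$ has exact order $N^2$ for an ellipsoid. It has exact order $N^{q/(q-1)}$ for the plane $\ell_q$-ball with $1<q\le2$. Polytopes fall under (b). For plane bodies in case (b), Theorem 1 gives the matching bound $M_N(A)\le3(2^N-1)$.

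**4.** For ellipsoids, and objectives non-negative on all of $X$, the prophet inequality has an exact constant that does not depend on the dimensions.

**Theorem 3.** *Let (A)–(F) hold, let every $A_t(\omega)$ be an ellipsoid, and let $f\ge0$ on $X$. Then*
$$\sup_Yf\le(N+1)f(\bar x).$$
*For any prescribed dimensions $m_t\ge2$, the factor $N+1$ cannot be reduced.*

**5.** In our examples the payment is large because information is valuable. However, the lower bounds in Theorems 1 and 2 persist when information is almost worthless.

To see this, replace $f$ by $\min\{f,f(\bar x)+\eta\}$ with $\eta>0$. Condition (C), the solutions and $\Delta$ are unchanged. The multipliers are unchanged too, since the two Lagrangians are concave and coincide near $\bar x$ on every segment issuing from $\bar x$. Full knowledge of the future is now worth at most $\eta$.

Section 3 collects the geometric facts we need. The theorems are proved in Section 4.

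## 3. Lemmas from convex geometry

**1.** All sets in this section are non-empty, compact and convex. Let $L(G)$ be the cone of affine functions that are non-negative on $G$, and put $h_Q(\ell)=\max_Q\ell$.

Let $Q\subseteq G$ and $0<\beta<1$. We say that a point $x$ *$\beta$-dominates $Q$ in $G$* if
$$\frac{x-\beta a}{1-\beta}\in G\qquad\text{for all }a\in Q.\tag{7}$$
Such a point lies in $G$. If $G$ is an intersection or a product, (7) can be checked for each member or factor separately.

**(CG1)** *Property (7) holds if and only if $\ell(x)\ge\beta h_Q(\ell)$ for all $\ell\in L(G)$. In particular it persists when $\beta$ is decreased. It implies $\varphi(x)\ge\beta\sup_Q\varphi$ for every concave $\varphi\ge0$ on $G$.*

Indeed, a point belongs to $G$ exactly when every $\ell\in L(G)$ is non-negative there. The last assertion follows by writing $x=\beta a+(1-\beta)a'$ with $a'\in G$.

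**(CG2)** (Minkowski, Radon; see [3].) *Every $G\subset\mathbb R^m$ contains a point that $1/(m+1)$-dominates $G$ in $G$.*

**(CG3)** *Let $A$ be an ellipsoid, $K,Q\subseteq A$ and $n\ge1$. If $h_K\ge h_Q/n$ on $L(A)$, then some point of $K$ $1/(n+1)$-dominates $Q$ in $A$.*

*Proof.* We may take $A$ to be the unit ball. Let $x$ be the point of $K$ nearest to the origin, and put $\rho=|x|$. We must show that $|(n+1)x-a|\le n$ for $a\in Q$. This is clear if $\rho=0$.

Otherwise put $e=x/\rho$. Then $e\cdot a\ge\rho$ on $K$. The hypothesis, applied to the function $1-e\cdot a$, gives $e\cdot a\ge1-n(1-\rho)$ on $Q$. Hence
$$|(n+1)x-a|^2\le(n+1)^2\rho^2-2(n+1)\rho\,(1-n+n\rho)+1=(n^2-1)\rho(2-\rho)+1\le n^2.\qquad\square$$

**2.** From now on $A$ is a convex body of dimension $m\ge2$.

**(CG4)** *We have $1/2\le\nu(A)\le1$ and $\sigma(\Lambda)\ge\Lambda^{\nu(A)}$. Also $\sigma(\Lambda)=O(\Lambda^\nu)$ for every $\nu>\nu(A)$. Moreover:*

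- *$\sigma(\Lambda)=\Lambda$ for a polytope;*
- *$\sigma(\Lambda)=\Lambda^{1/2}$ for an ellipsoid;*
- *$\sigma(\Lambda)\asymp\Lambda^{1/q}$ and $\nu(A)=1/q$ for the plane $\ell_q$-ball, $1<q\le2$.*

*Proof.* The function $w$ is concave and non-negative on $\ell(A)$, so $w(\Lambda r)\le\Lambda w(r)$. It follows that $\sigma(\Lambda)\le\Lambda$ and $\sigma(\Lambda\Lambda')\le\sigma(\Lambda)\sigma(\Lambda')$.

Given $\Lambda_0>1$, write $\Lambda=\Lambda_0^n\Lambda'$ with $1\le\Lambda'<\Lambda_0$. Then $\sigma(\Lambda)\le\Lambda_0\sigma(\Lambda_0)^n$. This gives the $O$-estimate, and shows that the infimum defining $\nu(A)$ is also the limit as $\Lambda\to\infty$. The inequality $\sigma(\Lambda)\ge\Lambda^{\nu(A)}$ holds by definition.

Let $b$ be a point of $A$ of greatest norm, and let $\ell(a)=b\cdot(b-a)$. Then $|a-b|^2\le2\ell(a)$ on $A$, so $w(r)=O(\sqrt r)$. Since $m\ge2$, we can choose $y$ and $R>0$ with $w(R)>0$. Taking $r=R/\Lambda$ gives $\nu(A)\ge1/2$.

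For a polytope, let $\ell$ vanish on $A$ only at a vertex. Then $w(r)$ is proportional to $r$ for small $r$. For the unit ball and $\ell=1-e\cdot a$ with $|e|=1$, the function $w(r)$ is proportional to $\sqrt{r(2-r)}$.

The boundary of the plane $\ell_q$-ball is covered by four overlapping graphs whose second derivatives have size $\asymp|z|^{q-2}$. The point with abscissa $z\pm d$ therefore lies at distance
$$\asymp\psi_z(d)=d^2(|z|+d)^{q-2}$$
from the tangent at $z$, uniformly in $z$ and small $d$. So for small $r$ the chord at distance $r$ from that tangent has length $\asymp\psi_z^{-1}(r)$. Now $\psi_z(\lambda d)\ge\lambda^q\psi_z(d)$ for $\lambda\ge1$, with equality at $z=0$. Since all chords have bounded length, $\sigma(\Lambda)\asymp\Lambda^{1/q}$. $\square$

The next lemma replaces (CG3) for a general body.

**(CG5)** *Let $\sigma(\Lambda)\le C_0\Lambda^\nu$ for all $\Lambda\ge1$, where $0<\nu<1$, and put $\alpha=\nu/(1-\nu)$. There is a constant $C_1>1$, depending only on $m$, $\nu$ and $C_0$, with the following property. Let $0<\varepsilon\le1$, $0<\beta\le\varepsilon^\alpha/C_1$ and $K,Q\subseteq A$. If $h_K\ge\beta h_Q$ on $L(A)$, then some point of $K$ $\beta/(1+\varepsilon)$-dominates $Q$ in $A$.*

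*Proof.* Take finitely many $\ell_j\in L(A)$. Write $\sum\ell_j=\ell+r$, where $\min_A\ell=0$ and $r\ge0$ is a constant, and put $R=h_Q(\ell)$. We first show that
$$\sum_jh_Q(\ell_j)\le(1+\varepsilon)R+C_1\varepsilon^{-\alpha}r.\tag{8}$$
We may assume $r>0$, by adding a small constant to $\ell_1$ and passing to the limit.

Let $\mu_j$ be the maximum of $\ell_j$ on the cap $\{a\in A:\ell(a)\le r\}$. Evaluating all the $\ell_j$ at the point that (CG2) provides for this cap, we get
$$\sum_j\mu_j\le2(m+1)r.$$

Choose $b\in A$ with $\ell(b)=0$ and $a^*\in Q$ with $\ell(a^*)=R$. Let $a\in Q$ lie outside the cap, and let $a'$ be the point of the segment $[b,a^*]$ with $\ell(a')=\ell(a)$. The oscillation of $\ell_j$ on the section $\ell=r$ is at most $\mu_j$. Hence its oscillation on the section through $a$ is at most $C_0(R/r)^\nu\mu_j$. Since $\ell_j(a')\le\ell_j(a^*)+\mu_j$, we obtain
$$\ell_j(a)\le\ell_j(a^*)+\mu_j+C_0(R/r)^\nu\mu_j .$$
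This also holds for $a$ in the cap. Maximizing over $a\in Q$ and summing gives
$$\sum_jh_Q(\ell_j)\le R+(2m+3)r+C'r^{1-\nu}R^\nu,\qquad C'=2(m+1)C_0 .$$
By the weighted inequality of arithmetic and geometric means, the last term is at most $\varepsilon R+(C')^{1/(1-\nu)}\varepsilon^{-\alpha}r$. This proves (8).

Put $\beta'=\beta/(1+\varepsilon)$. From (8),
$$\beta'\sum_jh_Q(\ell_j)\le\beta R+r\le h_K(\ell)+r=h_K\Big(\sum_j\ell_j\Big).\tag{9}$$
Suppose no point of $K$ has the required property. By (CG1) and compactness, some finite system $\ell_j(x)\ge\beta'h_Q(\ell_j)$ has no solution in $K$. By separation, the same is true of one non-negative combination of these inequalities. After the coefficients are absorbed into the $\ell_j$, this contradicts (9). $\square$

**3.** The last lemma provides the building block for the examples.

**(CG6)** *For each $r\in(0,1)$ there are $\ell,\ell^1,\ell^2\in L(A)$ and $b^1,b^2\in A$ such that*
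$$\min_A\ell=0,\quad\ell^1+\ell^2=\ell+r,\quad\ell(b^j)=1,\quad\ell^j(b^j)>0,\quad\ell^1(b^1)+\ell^2(b^2)\ge\lambda,\tag{10}$$
*where $\lambda=1+r^{1-\nu(A)}$.*

*Proof.* Write $\nu=\nu(A)$. We have $\sigma(1/r)\ge r^{-\nu}>1$. After rescaling $\ell$ and $y$, we can therefore arrange that
$$w(r)=r,\qquad w(1)\ge r\max\{1,\,r^{-\nu}-1\}.$$

The maximum of $y$ on the section $\ell=\rho$ is concave in $\rho$, and the minimum is convex. Let $T_+$ and $T_-$ be affine functions of $\rho$ that support them at $\rho=r$, which is an interior point of $\ell(A)$.

Then $T=T_+-T_-$ majorizes $w$ on $\ell(A)$. So $T(0)\ge0$, $T(r)=r$ and $T(1)\ge r$. Thus the slope of $T$ lies in $[0,1]$, and $T(\rho)\le\rho+r$ for $\rho\ge0$.

Put $\ell^2=y-T_-(\ell)$ and $\ell^1=\ell+r-\ell^2$. On $A$ we have $0\le\ell^2\le T(\ell)\le\ell+r$, so both functions lie in $L(A)$. Let $b^1$ minimize and $b^2$ maximize $y$ on the section $\ell=1$. Then $\ell^j(b^j)\ge w(1)>0$, and
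$$\ell^1(b^1)+\ell^2(b^2)=1+r+w(1)\ge1+r^{1-\nu}.\qquad\square$$

## 4. Proofs of the results

**1. Preliminary remarks.** We omit $\omega$ and put
$$G_t=\{a^t\in A^t:g_t(a^t)\ge0\},\qquad Q_t=\{a^t:a^s\in G_s\text{ for all }s\le t\},$$
$$K_t(a^{t-1})=\{a_t:a^t\in G_t\}.$$
Let $Q_t'\subseteq A_t$ be the projection of $Q_t$ on the last factor.

To prove (6), it suffices to find $z\in H$ such that
$$z^t\ \ \tfrac1M\text{-dominates }Q_t\text{ in }G_t\quad\text{a.e., for every }t.\tag{11}$$
Indeed, for $x\in Y$ the sequence $x'=(Mz-x)/(M-1)$ then belongs to $Y$. Since $\pi$ is linear and $\pi(z)=0$, inequality (5) gives
$$\pi(x)=-(M-1)\pi(x')\le(M-1)\Delta .$$

We shall construct such programs date by date, using the following observation. Suppose that $z^{t-1}$ $\beta$-dominates $Q_{t-1}$ in a set $B\subseteq A^{t-1}$ on which $K_t(\cdot)$ is non-empty. Then
$$\max_{a_t\in K_t(z^{t-1})}\ell(z^{t-1},a_t)\ge\beta\,h_{Q_t}(\ell)\qquad(\ell\in L(G_t)).\tag{12}$$
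To see this, apply (CG1) to the function $\varphi(a^{t-1})=\max\{\ell(a^t):a_t\in K_t(a^{t-1})\}$, which is concave and non-negative on $B$. For $t=1$, (12) holds with $\beta=1$, because $K_1=Q_1$.

At each date it is enough to show that a suitable $z_t$ exists for almost every fixed $\omega$. The suitable points form an $\mathcal F_t$-measurable closed set, since (7) need only be checked along a dense sequence of measurable selections of $Q$. They therefore admit an $\mathcal F_t$-measurable selection [12, Ch. 14].

**2. Proof of Theorem 1.** The proof has three steps.

*1st step.* The numbers $d_t$ are non-increasing in $t$. For $2\le t\le N$,
$$(m_t+1)d_t\le2d_{t-1}\le(m_{t-1}+1)d_{t-1}.$$
Hence $(m_t+1)d_t\le M$ for all $t\le N$. We shall choose $z_t$ inductively so that

(i) $z_t$ $(d_t/M)$-dominates $Q_t'$ in $A_t$;

(ii) $z^t$ $(d_{t+k}/M)$-dominates $Q_t$ in $G_t$.

Property (ii) implies (11), and hence assertion (a).

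Let $t\ge2$, and suppose that (i) and (ii) hold at all earlier dates. Put
$$B=\{a^{t-1}\in A^{t-1}:a^s\in G_s\text{ for }s\le t-k-1\}.$$
We have $d_s\ge d_{t-1}$ for $s\le t-1$, and $d_{s+k}\ge d_{t-1}$ for $s\le t-k-1$. Therefore $z^{t-1}$ $(d_{t-1}/M)$-dominates $Q_{t-1}$ in $B$. By (F$_k$), inequality (12) holds with $\beta=d_{t-1}/M$.

*2nd step.* By (CG1), requirements (i) and (ii) form a family of affine inequalities for $z_t\in A_t$:
$$\ell(z^{t-1},z_t)\ge\frac eM\,h_{Q_t}(\ell).$$
Those of the first kind have $e=d_t$ and $\ell\in L(A_t)$, regarded as a function of $a^t$. Those of the second kind have $e=d_{t+k}$ and $\ell\in L(G_t)$. In both cases $\ell\ge0$ on $G_t$.

By Helly's theorem it suffices to satisfy any $m_t+1$ of these inequalities by a point of $A_t$. Let them be given by $(\ell_j,e_j)$, and put $S=\sum e_j$. Note that $S\le M$. We take
$$z_t=\sum_j\frac{e_j}{S}\,b_j,$$
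with the points $b_j$ chosen as follows.

Suppose that $t=1$, or that all the chosen inequalities are of the first kind. Then each $\ell_j$ depends only on $a_t$ and is non-negative on $Q_t'$. Let $b_j$ maximize $\ell_j$ on $Q_t'$. Then
$$\ell_j(z_t)\ge\frac{e_j}{S}h_{Q_t}(\ell_j)\ge\frac{e_j}{M}h_{Q_t}(\ell_j).$$

In the remaining case $S\le m_td_t+d_{t+k}=d_{t-1}$. Let $b_j$ maximize $\ell_j(z^{t-1},\cdot)$ on $K_t(z^{t-1})$. All these functions are non-negative on that set, so (12) gives
$$\ell_j(z^t)\ge\frac{e_j}{S}\cdot\frac{d_{t-1}}M\,h_{Q_t}(\ell_j)\ge\frac{e_j}{M}h_{Q_t}(\ell_j).$$
This completes the induction and proves (a).

*3rd step.* We construct the example. Let $A_t=\{a_t\ge0:\sum_ja_{tj}\le1\}$. A unit of money is distributed through a tree of accounts, each of which has a due date.

- The initial account is due at date 1. It is split into $m_1+1$ accounts, due at date 2, which hold the barycentric coordinates of $a_1$.
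- An account that holds $W$ and is due at a date $t$ with $2\le t\le N$ is split into $m_t+1$ accounts. The first $m_t$ hold $a_{t1},\dots,a_{tm_t}$ and are due at $t+1$. The last holds the remainder $W-\sum_ja_{tj}$ and is due at $t+k+1$.
- An account due after date $N$ is final.

By the recursion, an account due at $t\ge2$ leads to $d_{t-1}$ final accounts. So there are $M$ final accounts in all.

Let $\Omega$ be the set of final accounts, with the uniform distribution. Each $\omega$ has exactly one ancestor (possibly $\omega$ itself) that exists just before the splittings of date $t$. Let $\mathcal F_t$ be generated by this ancestor. If $t\ge2$ and the ancestor is due at $t$, let $g_t$ be its remainder $W-\sum_ja_{tj}$. Otherwise let $g_t=1$. Let $u(\omega,a)$ be the content of the account $\omega$, which is affine in $a$, and put $f(x)=M\,Eu(\omega,x(\omega))$.

Conditions (A), (B), (C) and (E) are clear. The program in $H$ that gives $1/M$ to each final account satisfies (D).

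An account due at $t\ge2$ holds either a barycentric coordinate of $a_{t-1}$ or the amount $g_{t-k-1}$. Under the premise of (F$_k$) this amount is non-negative, so $a_t=0$ is feasible. Thus (F$_k$) holds. Since $\Omega$ is finite, multipliers exist by linear programming duality.

For $x\in H$, each account is split in the same way for all $\omega$ descending from it. The final contents then sum to one, so $f(x)=1$. On $Y$ we have $0\le u\le1$. A program that knows $\omega$ can feasibly direct all the money to $\omega$, or none of it. Hence $\min_Yf=0$, $\max_Yf=M$ and $\Delta=1$.

By (5), $\max_Y\pi\ge M-1$ for all multipliers, and (a) gives equality. $\square$

**3. Proof of Theorem 2.** This proof also has three steps.

*1st step.* We prove the upper bound. Let $\nu$, $\alpha$ and $C_1$ be as in (CG5), and put
$$\varepsilon=1/N,\qquad\beta_t=C_1^{-1}N^{-\alpha}(1+1/N)^{-t}.$$
We construct $x^*\in H\cap Y$ such that $x_t^*$ $\beta_t$-dominates $Q_t'$ in $A$.

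Suppose this has been done before date $t$. If $t\ge2$, then $(x^*)^{t-1}$ $\beta_{t-1}$-dominates $Q_{t-1}$ in $A^{t-1}$. By (F), inequality (12) holds for $x^*$ with $\beta=\beta_{t-1}$, and this is also true for $t=1$. So (CG5), applied to $K=K_t((x^*)^{t-1})$ and $Q=Q_t'$, supplies $x_t^*$.

For each $t$ define a program $x^{[t]}\in H\cap Y$ as follows. It agrees with $x^*$ before date $t$. At date $t$ it takes the point that (CG2) provides for $K_t((x^*)^{t-1})$. Afterwards it continues in any feasible way, which (F) permits. By (12),
$$\ell\big((x^{[t]})^t\big)\ge\frac{\beta_N}{m+1}\,h_{Q_t}(\ell)\qquad(\ell\in L(G_t)).$$
Each such $\ell$ is non-negative along the other programs $x^{[s]}$. Hence $z=N^{-1}\sum_sx^{[s]}$ satisfies (11) with
$$M=\frac{(m+1)N}{\beta_N}\le3(m+1)C_1N^{1/(1-\nu)}.$$
By (CG4), $\nu$ may be any number in $(\nu(A),1)$. If $\sigma(\Lambda)=O(\Lambda^{\nu(A)})$, it may equal $\nu(A)$.

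*2nd step.* We construct a family of examples. For each $t$ take objects $\ell_t,\ell_t^j,b_t^j$ satisfying (10) with numbers $r_t,\lambda_t>0$. Let $b_t^0\in A$ be a zero of $\ell_t$.

Let $j_1,\dots,j_N,\tau$ be independent random variables. Here $\tau$ is uniform on $\{1,\dots,N+1\}$, and $j_t$ takes the value $j\in\{1,2\}$ with probability
$$\rho_t^j=\frac{\ell_t^j(b_t^j)}{\ell_t^1(b_t^1)+\ell_t^2(b_t^2)}.$$
Let $\mathcal F_t$ be generated by $j_1,\dots,j_{t-1}$, and $\mathcal F$ by all the variables. Define
$$W_0=1,\qquad W_t=\frac{\ell_t^{j_t}(a_t)}{\lambda_t\rho_t^{j_t}},\qquad g_t=W_{t-1}-\ell_t(a_t)\qquad(1\le t\le N).$$
One may think of $W_t$ as wealth and of $\ell_t^1,\ell_t^2$ as stakes on two horses. The bettor pays $\ell_t$, and the rest $r_t$ of the stakes is a subsidy.

We have $W_{t-1}\ge0$ after every past, so $b_t^0$ is always feasible and (F) holds. At interior points of $A$ we have $W_t>0$. Choosing successively interior points close enough to $b_t^0$ therefore verifies (D). Conditions (A), (B) and (E) are clear.

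For $x\in H$, the decision $x_t$ is independent of $j_t$. So (10) gives
$$\lambda_tEW_t=E\ell_t(x_t)+r_t.\tag{13}$$
On the other hand, the anticipating choice $x_t=b_t^{j_t}$ has $\ell_t(x_t)=1$ and $W_t\ge1$. It can therefore be made at every date.

Put $c_t=\lambda_1\cdots\lambda_{t-1}$, with $c_1=1$. Write $g_{N+1}=W_N$, and define
$$f(x)=(N+1)\,E\,c_\tau g_\tau .$$
This functional is affine, and it is non-negative on $Y$. For $x\in H$, the independence of $\tau$ and (13) give
$$f(x)=\sum_{t=1}^{N+1}c_tEg_t=1+\sum_{t=1}^Nc_tr_t=:v .$$
Hence $f(\bar x)=v$ and $\Delta\le v$.

Now consider the program equal to $b_t^{j_t}$ for $t<\tau$ and to $b_t^0$ for $t\ge\tau$. It lies in $Y$ and has $g_\tau\ge1$, so its value is at least $\sum_{t\le N+1}c_t$. By (5), every system of multipliers charges it at least $\sum_{t\le N+1}c_t-v$. Consequently
$$M_N(A)\ge\frac{c_1+\dots+c_{N+1}}{1+c_1r_1+\dots+c_Nr_N}.\tag{14}$$

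*3rd step.* We choose the parameters by (CG6).

If $\nu(A)<1$, take $r_t=(\gamma/(t+\gamma))^\gamma$. Then $\lambda_t=1+\gamma/(t+\gamma)$, so $c_t\asymp t^\gamma$ and $c_tr_t\asymp1$. The right side of (14) is of order $N^{\gamma+1}/N=N^\gamma$.

If $\nu(A)=1$, then $\lambda_t=2$ for every $r_t\in(0,1)$. Letting all $r_t$ tend to zero in (14) gives $M_N(A)\ge2^{N+1}-1$. $\square$

**4. Proof of Theorem 3.** We construct $z\in H\cap Y$ such that $z_t$ $1/(t+1)$-dominates $Q_t'$ in $A_t$. If this holds before date $t$, then by (F) inequality (12) holds with $\beta=1/t$. So (CG3), with $n=t$, supplies $z_t\in K_t(z^{t-1})$.

For $x\in Y$ the sequence $((N+1)z-x)/N$ belongs to $X$. Since $f$ is concave and non-negative on $X$,
$$f(x)\le(N+1)f(z)\le(N+1)f(\bar x).$$

To see that the factor is sharp, fix $\eta\in(0,1)$. An ellipsoid $A_t$ of dimension at least two can be mapped affinely onto the ellipse
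$$\{(y,\ell):\ell\ge y^2+\eta\ell^2\}.$$
Let $(y_t,\ell_t)$ be such a map, and put
$$\ell_t^{1}=\tfrac12\big(\ell_t+2y_t/t+t^{-2}\big),\qquad\ell_t^{2}=\tfrac12\big(\ell_t-2y_t/t+t^{-2}\big).$$
These functions are non-negative on $A_t$, because $\ell_t\ge y_t^2$ there. Let $b_t^1$ and $b_t^2$ lie over the points $(\sqrt{1-\eta},\,1)$ and $(-\sqrt{1-\eta},\,1)$ respectively. Then (10) holds with
$$r_t=t^{-2},\qquad\lambda_t=1+2\sqrt{1-\eta}\,/t+t^{-2}.$$

Use the constraints of the 2nd step of the preceding proof, now with the objective $f(x)=EW_N$. This is non-negative on $X$, and $\sup_Yf\ge1$. By (13) and the constraints, $f(\bar x)\le v_N$, where
$$v_0=1,\qquad v_t=\frac{v_{t-1}+t^{-2}}{\lambda_t}.$$
As $\eta\to0$, induction on $t$ gives
$$v_t\longrightarrow\frac{t^{-1}+t^{-2}}{(1+t^{-1})^2}=\frac1{t+1}.$$
Hence no factor smaller than $N+1$ is valid. $\square$
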